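# A critical dimension for the maximal monotonicity of subdifferentials of scalarized cone-convex functions

Claude

*Autonomous unpublished manuscript*

**Key words** Composed convex functions, $K$-epi-closed functions, subdifferentials, maximal monotonicity, lower estimates

**MSC (2020)** Primary: 46N10; Secondary: 46B40, 47H05, 52A41, 90C25

Let $K$ be a closed convex cone in a Banach space $Y$ and let $h:\mathbb R^n\to Y\cup\{\infty\}$ be proper, $K$-convex and $K$-epi-closed. The scalarizations of $h$, through which subdifferentials of composed convex functions are computed, may all fail to be lower-semicontinuous. We ask whether at least one of them must have a maximal monotone subdifferential. For the positive cone of an infinite dimensional $L^q$ space, $1\le q<\infty$, this is so if and only if $q(n-3)\le n-1$. Thus in $L^2$ it holds up to dimension five and fails from dimension six on. For $n\le2$ it holds for every cone, and for $n=3$ for every fully regular cone, but not in $c_0$. For $n\ge4$, a lower $q$-estimate on $K$ with $q=(n-1)/(n-3)$ is necessary, and one with any smaller exponent is sufficient. At the critical exponent itself both answers occur.

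## 1 Introduction

Boţ, Grad and Wanka [1] studied the function $f+g\circ h$, where $f$ and $g$ are proper, convex and lower-semicontinuous, $g$ is increasing with respect to a closed convex cone $K$, and $h$ is $K$-convex. Under a closedness condition $(CQ)$, which they showed to be equivalent to the formula for the conjugate, they obtained

$$\partial(f+g\circ h)(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial\big(f+(\lambda h)\big)(x).\tag{1.1}$$

A feature of [1] is that $h$ needs only to have a closed $K$-epigraph. The stronger $K$-lower-semicontinuity considered by Combari, Laghdir and Thibault [4] makes $(\lambda h)$ lower-semicontinuous for every non-zero $\lambda\in K^*$. For a merely $K$-epi-closed $h$ this fails, and the operators in (1.1) need not be maximal monotone. The condition $(CQ)$ does not help, since it is automatic when $g=\lambda$ is linear.

It is therefore natural to ask whether *at least one* of the operators $\partial(\lambda h)$, $\lambda\in K^*$, is maximal monotone. Equivalently, is there a weight $\lambda$ for which every proximal problem

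$$\inf_x\big\{(\lambda h)(x)+\tfrac12|x-z|^2\big\}$$

has a solution?

The closest earlier result is due to Pennanen [11, Corollary 7.4]. If both spaces are finite dimensional, then $(\lambda h)$ is lower-semicontinuous for all $\lambda$ in the relative interior of $K^*$, so the answer is positive. Gissler and Hoheisel [6] used this to describe the smallest cone for which a given function is convex and epi-closed. The calculi of Burke, Hoheisel and Nguyen [3] and of Vielma [14] are also finite dimensional. We know of no earlier treatment of the question for infinite dimensional ranges. There Pennanen's route is not available, as already a function from $\mathbb R^2$ to $\ell^2$ may have no lower-semicontinuous scalarization (Example 5.2).

We show that for functions from $\mathbb R^n$ to a Banach space maximal monotonicity can nevertheless survive, up to a dimension that depends on the cone. For $n\ge4$ the decisive number is

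$$q_n=\frac{n-1}{n-3}.$$

Section 3 contains the main statement, which gives sufficient conditions in every dimension. Its proof rests on a Sobolev-type inequality, with exponent $q_n$, between the values and the radial slopes of a convex function. This inequality becomes valid for an arbitrary finitely supported probability measure once at most half of the mass has been moved towards the origin. We also deduce, under the same conditions, that one arbitrarily small linear tilt of $g$ makes $\partial(f+g\circ h)$ maximal monotone for all $f$ and $g$ having a feasible point in $\operatorname{ri}\operatorname{dom}(h)$.

Section 4 shows that a lower $q_n$-estimate is necessary, and Section 5 treats special cases. The answer is complete for $L^q$, $1\le q<\infty$. For arbitrary cones we do not characterize the borderline situations, namely $n=3$ without full regularity and, for $n\ge4$, cones whose best lower estimate has exponent exactly $q_n$.

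Three ideas are borrowed from other subjects. The use of an outer parallel body, and the exponent $2/(n-1)$ it produces, come from the approximation of convex bodies by polytopes (Dudley [5], Bronshtein and Ivanov [2]). Deriving Sobolev inequalities from oscillations of rearrangements is a known method, see [9]. The removal of heavy sets in Proposition 3.3 is the usual exhaustion argument of Nikishin-type factorization theory, cf. [12].

## 2 Preliminaries

Throughout, $Y$ is a real Banach space and $K\subseteq Y$ is a non-empty closed convex cone, with dual cone $K^*$ and induced order $\le_K$. We assume neither pointedness nor normality. On $\mathbb R^n$ we use the Euclidean norm $|\cdot|$, with closed unit ball $B$.

As in [1], $Y^\bullet=Y\cup\{\infty\}$, where $\infty$ is a greatest element. Let $\mathcal H_n(K)$ be the class of proper $K$-convex $K$-epi-closed functions $h:\mathbb R^n\to Y^\bullet$, i.e. of those for which $\{(x,y)\in\mathbb R^n\times Y:h(x)\le_Ky\}$ is non-empty, convex and closed. For $\lambda\in K^*$ the convex function $(\lambda h)$ equals $\langle\lambda,h(x)\rangle$ on $\operatorname{dom}(h)$ and $+\infty$ elsewhere.

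**Definition 2.1** The cone $K$ has *property $(M_n)$* if for every $h\in\mathcal H_n(K)$ there is a $\lambda\in K^*$ such that $\partial(\lambda h)$ is maximal monotone.

The set $\Lambda=\{\lambda\in K^*:\|\lambda\|\le1\}$ is convex and weak* compact. By the Hahn-Banach theorem its support function satisfies

$$\rho(y):=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle=\inf\{\|w\|:y\le_Kw\}.\tag{2.1}$$

The function $\rho$ is non-negative, sublinear, $K$-increasing and dominated by the norm. If $K$ is normal, $\rho$ is equivalent to the norm on $K$. In a Banach lattice $\rho(y)=\|y^+\|$.

**Definition 2.2** Let $1\le q<\infty$.

(a) $K$ satisfies a *lower $q$-estimate* if there is a $c_K>0$ such that $\big(\sum_j\rho(k_j)^q\big)^{1/q}\le c_K\,\rho\big(\sum_jk_j\big)$ for all finite families in $K$.

(b) $K$ is *fully regular* if $\rho(k_j)\to0$ whenever $k_j\in K$ and $\sup_N\rho(k_1+\dots+k_N)<\infty$.

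(c) A Banach lattice is *$q$-concave* if there is a $c>0$ such that $\big(\sum_j\|y_j\|^q\big)^{1/q}\le c\,\big\|(\sum_j|y_j|^q)^{1/q}\big\|$ for all finite families.

For normal cones (b) is equivalent to the notion of Krasnosel'skii [7]. In a Banach lattice it suffices to verify (a) for disjoint elements [8, Proposition 1.f.6]. For the positive cone of a Banach lattice (c) implies (a), and for every cone (a) implies (b).

**Lemma 2.3** *Let $u$ be a proper convex function on $\mathbb R^n$ with lower-semicontinuous hull $\bar u$.*

(a) *$\partial u$ is maximal monotone if and only if $u(x)=\bar u(x)$ whenever $\partial\bar u(x)\ne\emptyset$. This is also equivalent to $u+\frac12|\cdot-z|^2$ having a minimizer for every $z$.*

(b) *Let $x_0\in\operatorname{ri}\operatorname{dom}(u)$, $x\in\operatorname{cl}\operatorname{dom}(u)$ and $v(t)=u(x_0+t(x-x_0))$ for $0\le t<1$. Then $\bar u(x)=\lim_{t\uparrow1}v(t)$. Moreover, $\partial\bar u(x)=\emptyset$ if and only if the difference quotients of $v$ are unbounded above.*

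Proof. (a) The set $\partial u(x)$ equals $\partial\bar u(x)$ if $u(x)=\bar u(x)$ and is empty otherwise, while $\partial\bar u$ is maximal monotone [13, Corollary 31.5.2]. The second assertion is Minty's theorem [10], that a monotone operator $T$ is maximal exactly when $\mathrm{id}+T$ is onto.

(b) The limit formula is [13, Theorem 7.5]. If the limit is $+\infty$, both conditions hold. Otherwise the supremum of the difference quotients is $-\bar u'(x;x_0-x)$. It is finite if $\partial\bar u(x)\neq\emptyset$, and equals $+\infty$ if $\partial\bar u(x)=\emptyset$, by [13, Theorem 23.3]. □

**Definition 2.4** We call $u$ *steep* at $x\in\operatorname{cl}\operatorname{dom}(u)$ if $\partial\bar u(x)=\emptyset$. The *singular set* $\Sigma(h)$ consists of the points at which some $(\lambda h)$, $\lambda\in K^*$, is not lower-semicontinuous.

**Remark 2.5** The set $\Sigma(h)$ lies in the relative boundary of $\operatorname{dom}(h)$. The difference quotients of a finite convex function on $[0,1)$ are bounded below on $[\frac12,1)$. Hence, if $(\lambda_0h)$ is steep at $x$, so is $(\lambda h)$ for all $\lambda\in\varepsilon\lambda_0+K^*$, $\varepsilon>0$.

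## 3 Scalarizations with maximal monotone subdifferential

We begin with two auxiliary results in which the cone plays no role. In both, $\mu=(\mu_j)_{j\in J}$ is a probability measure on a finite set $J$, with all $\mu_j>0$.

**Lemma 3.1** *Let $n\ge2$, $0<r\le1\le R$, and let $Q$ be a polytope with $rB\subseteq Q\subseteq RB$. There is a constant $C_0=C_0(n,r,R)$ with the following property. For any $\mu$ and any points $x_j\in RB$, $j\in J$, there are $t_j\in[0,1]$ such that, with $z_j=t_jx_j$,*

(a) *$\mu\{j:t_j=1\}\ge\frac12$;*

(b) *for every $E\subseteq J$ there is a $d\in[0,1)$ with $d\le C_0\,\mu(E)^{2/(n-1)}$ and*

$$(1-d)z_j\in\operatorname{conv}\big(Q\cup\{z_i:i\notin E\}\big)\quad\text{for all }j\in J.$$

Proof. Put $V=\operatorname{vol}((R+1)B)$ and $\varepsilon=1/(2nRV)$. For $t\in[0,1]^J$ let $P(t)=\operatorname{conv}(Q\cup\{t_jx_j:j\in J\})$. Choose $t$ maximizing the continuous function

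$$\sum_j\mu_jt_j-\varepsilon\operatorname{vol}\big(P(t)+B\big).$$

(a) Add a small $s>0$ to every $t_j<1$ and call the result $t'$. Since $0\in P(t)$,

$$P(t')+B\subseteq P(t)+(1+sR)B\subseteq(1+sR)\big(P(t)+B\big).$$

Maximality gives $s\,\mu\{t_j<1\}\le\varepsilon((1+sR)^n-1)V$. Dividing by $s$ and letting $s\downarrow0$ yields (a).

(b) Let $A=\operatorname{conv}(Q\cup\{z_i:i\notin E\})$ and let $d\in[0,1)$ be the least number with $(1-d)z_j\in A$ for all $j$. We may assume $d>0$. Then $(1-d)z$ lies on the boundary of $A$ for some $z\in\{z_j:j\in J\}$. Let $\nu$ be an outer unit normal of $A$ there. As $rB\subseteq A$,

$$\langle\nu,z\rangle-\max_A\langle\nu,\cdot\rangle=d\langle\nu,z\rangle\ge dr.$$

So a cap of height $dr$ of the ball $z+B\subseteq P(t)+B$ lies outside $A+B$. Its base has radius at least $\sqrt{dr}$, hence its volume is at least $c_n(dr)^{(n+1)/2}$, where $c_n>0$ depends only on $n$.

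Now replace $t_j$ by $(1-d)t_j$ for $j\in E$. This turns $P(t)$ into $A$ and lowers $\sum_j\mu_jt_j$ by at most $d\mu(E)$. By maximality, $d\mu(E)\ge\varepsilon c_n(dr)^{(n+1)/2}$, which is the required bound. □

For a non-negative $a=(a_j)_{j\in J}$ we write $\|a\|_q=(\sum_j\mu_ja_j^q)^{1/q}$. Its decreasing rearrangement is $a^\downarrow(\alpha)=\min\{\tau\ge0:\mu\{a>\tau\}\le\alpha\}$, $\alpha>0$. Maxima over the empty set are taken to be $0$.

**Lemma 3.2** *Let $0<\beta\le1$ and let $a_j,s_j\ge0$ satisfy*

$$a_j\le\max_{i\notin E}a_i+\mu(E)^\beta s_j\quad\text{for all }j\in J,\ E\subseteq J.\tag{3.1}$$

(a) *One has $\max_ja_j\le3\int_0^1\alpha^{\beta-1}s^\downarrow(\alpha)\,d\alpha$.*

(b) *If $\beta<1$ and $q=1/(1-\beta)$, then $\|a\|_q\le2^q\|s\|_1$.*

Proof. Taking $E=\{a>\tau\}$ we obtain

$$a_j\le\tau+\mu\{a>\tau\}^\beta s_j\quad\text{for all }j\in J,\ \tau\ge0.\tag{3.2}$$

(a) The choice $\tau=a^\downarrow(2\alpha)$ gives $a_j\le a^\downarrow(2\alpha)+(2\alpha)^\beta s_j$ for all $j$. Therefore

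$$a^\downarrow(\alpha)-a^\downarrow(2\alpha)\le(2\alpha)^\beta s^\downarrow(\alpha).$$

Divide by $\alpha$ and integrate over $(0,1)$. Since $a^\downarrow$ equals $\max_ja_j$ near $0$ and vanishes on $[1,\infty)$, the left-hand side integrates to $\log2\cdot\max_ja_j$. Finally, $2/\log2<3$.

(b) If $a_j>0$, take $\tau=a_j/2$ in (3.2). Chebyshev's inequality and $q\beta=q-1$ give

$$a_j/2\le\big(2\|a\|_q/a_j\big)^{q-1}s_j,\qquad\text{that is,}\qquad a_j^q\le2^q\|a\|_q^{q-1}s_j.$$

Multiply by $\mu_j$ and sum. □

The main result holds under any one of the following conditions, where $q_n=(n-1)/(n-3)$.

$(A_1)$ $n\le2$.

$(A_2)$ $n=3$ and $K$ is fully regular.

$(A_3)$ $n\ge4$ and $K$ satisfies a lower $q$-estimate for some $q<q_n$.

$(A_4)$ $n\ge4$ and $K$ is the positive cone of a $q_n$-concave Banach lattice.

Call $h\in\mathcal H_n(K)$ *normalized* if $n\ge2$, $0\in D:=\operatorname{int}\operatorname{dom}(h)$ and $h(0)=0$. For such an $h$ fix $r>0$ and a polytope $Q$ with $rB\subseteq Q\subseteq D\cap B$. Let $c_0$ be the maximum of $\rho\circ h$ over the vertices of $Q$. Then $(\lambda h)\le c_0$ on $Q$ for all $\lambda\in\Lambda$. If $\lambda\in\Lambda$, $R\ge1$, $|x|\le R$, $0\le t'<t$ and $tx\in D$, comparison with the difference quotient on $[-r/R,0]$ gives

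$$\frac{(\lambda h)(tx)-(\lambda h)(t'x)}{t-t'}\ge-\frac{c_0R}{r}.\tag{3.3}$$

For each $x\in D$ fix $\tau_x>0$ with $(1+\tau_x)x\in D$, and define the *radial slope*

$$S(x)=\frac{h((1+\tau_x)x)-h(x)}{\tau_x}.$$

By $K$-convexity,

$$h(tx)-h(t'x)\le_K(t-t')S(x)\quad\text{for }0\le t'\le t\le1.\tag{3.4}$$

The next statement says that if $h$ is large at each of finitely many points, then every average of the slopes at these points is large.

**Proposition 3.3** *Let $h$ be normalized, and assume that $n\le3$ or that $(A_3)$ or $(A_4)$ holds. For each $R\ge1$ there is a constant $C_R>0$ such that*

$$\min_{j\in J}\rho(h(x_j))\le C_R\Big(1+\rho\Big(\sum_j\mu_jS(x_j)\Big)\Big)\tag{3.5}$$

*for all finite families $x_j\in D\cap RB$ and all probability measures $\mu$ on $J$.*

Proof. We may assume that all $\mu_j>0$. Below, $C$ denotes constants independent of $J$, $(x_j)$ and $\mu$.

Put $c_1=1+c_0R/r$. By (3.3), $\rho(-S(x_j))<c_1$. So (2.1) provides $w_j\in Y$ with $\|w_j\|\le c_1$ and $k_j:=S(x_j)+w_j\in K$. With

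$$\sigma=1+\rho\Big(\sum_j\mu_jk_j\Big),$$

it suffices to find a $j$ such that $\rho(h(x_j))\le C\sigma$.

Let $\beta=\min\{1,2/(n-1)\}$ and take $t_j,z_j$ from Lemma 3.1. Given $E\subseteq J$ and $j\in J$, write $(1-d)z_j$ as a convex combination, with coefficients $\theta$, of the vertices $v$ of $Q$ and the points $z_i$, $i\notin E$. By $K$-convexity and (3.4),

$$h(z_j)\le_K\sum_v\theta_vh(v)+\sum_{i\notin E}\theta_ih(z_i)+dt_j\,S(x_j),\qquad0\le dt_j\le C_0\mu(E)^\beta.\tag{3.6}$$

Consequently, for every $\lambda\in\Lambda$ the numbers

$$a_j=\big((\lambda h)(z_j)-c_0\big)^+,\qquad s_j=C_0\big(\langle\lambda,k_j\rangle+c_1\big)\tag{3.7}$$

satisfy (3.1). Note that the $t_j$ do not depend on $\lambda$.

*The case $n\le3$.* Here $\beta=1$, and Lemma 3.2(a) gives $\max_ja_j\le3\|s\|_1\le C\sigma$. Choose $j$ with $t_j=1$ and maximize over $\lambda\in\Lambda$.

*The case $(A_3)$.* Call a non-empty $E\subseteq J$ heavy if

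$$\rho\Big(\sum_{j\in E}\mu_jk_j\Big)^q>2(c_K\sigma)^q\mu(E).$$

Take a maximal family of disjoint heavy sets $E_l$. The lower $q$-estimate and the monotonicity of $\rho$ give $2(c_K\sigma)^q\sum_l\mu(E_l)\le(c_K\sigma)^q$. So $G=J\setminus\bigcup_lE_l$ has measure at least $\frac12$, and it contains no heavy set.

Apply Lemma 3.1 and (3.7) to $G$ and $\mu'=\mu/\mu(G)$ in place of $J$ and $\mu$, keeping the number $\sigma$. Uniformly in $\lambda\in\Lambda$ we then have

$$\sum_{j\in E}\mu'_js_j\le C\sigma\,\mu'(E)^{1/q}\quad\text{for all }E\subseteq G.$$

For $0<\alpha<1$ the set $E=\{s\ge s^\downarrow(\alpha)\}$ has $\mu'(E)\ge\alpha$, whence $s^\downarrow(\alpha)\le C\sigma\alpha^{1/q-1}$. As $1/q>1/q_n=1-\beta$, the integral in Lemma 3.2(a) is at most $C\sigma$. We conclude as in the first case.

*The case $(A_4)$.* Let $q=q_n=1/(1-\beta)$ and $w=\sum_v|h(v)|$. This time define the vectors

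$$a_j=(h(z_j)-w)^+,\qquad s_j=C_0(k_j+|w_j|).$$

By (3.6) they satisfy (3.1), with the lattice supremum in place of the maximum. By Kakutani's theorem, the ideal generated by these finitely many vectors is lattice isomorphic to a space of continuous functions on a compact set. There, finite suprema and the expressions in Definition 2.2(c) are computed pointwise [8, Sections 1.b and 1.d]. Applying Lemma 3.2(b) at each point gives

$$\Big(\sum_j\mu_ja_j^q\Big)^{1/q}\le_K2^q\sum_j\mu_js_j.$$

By $q$-concavity, $(\sum_j\mu_j\|a_j\|^q)^{1/q}\le C\sigma$. In view of Lemma 3.1(a), some $j$ with $t_j=1$ has $\|a_j\|\le C\sigma$. For this $j$ we get $\rho(h(x_j))\le\|a_j\|+\|w\|\le C\sigma$. □

The closedness of the $K$-epigraph enters only through the following lemma.

**Lemma 3.4** *Let $h$ be normalized and $x\in\Sigma(h)$.*

(a) *For every sequence $t_k\uparrow1$ in $(0,1)$ one has $\sum_k\rho\big(h(t_{k+1}x)-h(t_kx)\big)=\infty$.*

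(b) *If $K$ is fully regular, then $\sup_{0<t<1}\rho(h(tx))=\infty$.*

Proof. (a) Otherwise (2.1) gives vectors $w_k$ with $h(t_{k+1}x)-h(t_kx)\le_Kw_k$ and $\sum_k\|w_k\|<\infty$. Then $h(t_lx)\le_Kh(t_ix)+\sum_{i\le k<l}w_k$ for $l>i$. As $Y$ is complete and $h$ is $K$-epi-closed,

$$h(x)\le_Kh(t_ix)+\sum_{k\ge i}w_k\quad\text{for all }i.$$

Thus $(\lambda h)(x)\le\lim_i(\lambda h)(t_ix)$ for every $\lambda\in K^*$. By Lemma 2.3(b) this contradicts $x\in\Sigma(h)$.

(b) The function $y(t)=h(tx)/t$ is $K$-increasing. If the assertion fails, then $\rho(y(t))\le c$ on $[\frac12,1)$ for some $c$. Any finite sum of increments of $y$ over disjoint intervals in $[\frac12,1)$ is dominated by some $y(t)-y(\frac12)$, so $\rho$ is bounded on these sums. Full regularity therefore forces

$$\sup_{t\le t'<1}\rho\big(y(t')-y(t)\big)\to0\quad\text{as }t\uparrow1.$$

Choose $t_k\uparrow1$ in $[\frac12,1)$ with $\rho(y(t_{k+1})-y(t_k))\le2^{-k}$. Then $\rho(h(t_{k+1}x)-h(t_kx))\le2^{-k}+c(t_{k+1}-t_k)$, contrary to (a). □

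We can now prove the main statement.

**Theorem 3.5** *Assume one of $(A_1)$–$(A_4)$ and let $h\in\mathcal H_n(K)$. Then there is a $\lambda_0\in K^*$ such that $(\lambda_0h)$ is steep at every point of $\Sigma(h)$. The operator $\partial(\lambda h)$ is maximal monotone for all $\lambda$ in the norm dense subset $\bigcup_{\varepsilon>0}(\varepsilon\lambda_0+K^*)$ of $K^*$. In particular, $K$ has property $(M_n)$.*

Proof. The second assertion follows from the first by Remark 2.5 and Lemma 2.3(a).

After translations we have $0\in\operatorname{ri}\operatorname{dom}(h)$ and $h(0)=0$. Let $\pi$ be a linear map of $\mathbb R^{\max\{n,2\}}$ onto the span of $\operatorname{dom}(h)$. Then $h\circ\pi$ is normalized. By Lemma 2.3(b), lower-semicontinuity and steepness of $(\lambda h)$ at $\pi x\in\operatorname{cl}\operatorname{dom}(h)$ are equivalent to the same properties of $(\lambda h)\circ\pi$ at $x$. So we may assume that $h$ is normalized.

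*Step 1: points $x\in\Sigma(h)$ with $\sup_{0<t<1}\rho(h(tx))=\infty$.* For $i\ge1$ let

$$U_i=\{z\in D\cap iB:\rho(h(z))\ge C_i(1+4^i)\},$$

where $C_i$ is the constant in (3.5) for $R=i$. Every convex combination $y$ of vectors $S(z)$, $z\in U_i$, satisfies $\max_{\lambda\in\Lambda}\langle\lambda,y\rangle\ge4^i$. By the minimax theorem, for every finite subset of $U_i$ there is a $\lambda\in\Lambda$ with $\langle\lambda,S(z)\rangle\ge4^i$ on that subset. By weak* compactness, a single $\lambda_i\in\Lambda$ does this on all of $U_i$. Put $\lambda'=\sum_i2^{-i}\lambda_i$.

Let $x$ be as in this step and $R=\max\{1,|x|\}$. For each $i\ge R$ there is a $t\in(0,1)$ with $z=tx\in U_i$. By (3.3),

$$\langle\lambda',S(z)\rangle\ge2^i-c_0R/r.$$

Since $x\notin D$, we have $(1+\tau_z)t<1$, and $\langle\lambda',S(z)\rangle/t$ is a difference quotient of $s\mapsto(\lambda'h)(sx)$ on $[0,1)$. Hence $(\lambda'h)$ is steep at $x$.

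Under $(A_2)$, $(A_3)$ or $(A_4)$ the cone is fully regular. By Lemma 3.4(b) there are then no other singular points, and we take $\lambda_0=\lambda'$.

*Step 2: the remaining singular points when $n=2$.* Each of them lies on the boundary of one of the convex bodies

$$W=\operatorname{cl}\{z\in D\cap MB:\rho(h(z))\le M\},\qquad M\in\mathbb N,\ M\ge\max\{1,c_0\}.$$

Fix $M$. Constants in the rest of this step may depend on $M$, but not on $k$ or $\lambda$. By (3.3) the functions $(\lambda h)$, $\lambda\in\Lambda$, are uniformly bounded on $\operatorname{int}(W)$. For $k\ge1$ and $x\in W$ put

$$t_k=1-2^{-k},\qquad\Delta_k(x)=h(t_{k+1}x)-h(t_kx).$$

As $rB\subseteq W$, these convex functions are Lipschitz on $t_{k+1}W$ with constant $O(2^k)$.

We claim that there is a set $F_k\subseteq W$ of $O(k^42^{k/2})$ points such that for every boundary point $x$ of $W$ some $x'\in F_k$ satisfies

$$|\langle\lambda,\Delta_k(x)-\Delta_k(x')\rangle|\le k^{-2}\quad\text{for all }\lambda\in\Lambda.\tag{3.8}$$

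A planar convex body has inscribed polygons with at most $N$ sides at Hausdorff distance $O(N^{-2})$, see [2]. We can thus take a polygon with $O(k2^{k/2})$ sides such that moving $x$ to its nearest point on the polygon changes $(\lambda h)(tx)$, $t\in\{t_k,t_{k+1}\}$, by at most $k^{-2}/4$.

Parametrize a side affinely by $x(s)$, $0\le s\le1$. The convex functions $s\mapsto(\lambda h)(tx(s))$ are uniformly bounded and $O(2^k)$-Lipschitz. Their derivatives are therefore bounded in modulus by

$$\omega(s)=C\min\Big\{2^k,\frac1s+\frac1{1-s}\Big\}.$$

Since $\int_0^1\omega=O(k)$, the side splits into $O(k^3)$ intervals on each of which $\omega$ has integral at most $k^{-2}/4$. The endpoints of all these intervals form the required set $F_k$.

For $x'\in F_k$ choose $\lambda_{k,x'}\in\Lambda$ attaining $\rho(\Delta_k(x'))$, and set

$$\lambda^{(M)}=\sum_{k\ge1}\frac1{k^2|F_k|}\sum_{x'\in F_k}\lambda_{k,x'}\in2\Lambda.$$

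Let $x\in\Sigma(h)$ lie on the boundary of $W$. By Lemma 3.4(a), $\rho(\Delta_k(x))\ge3k^{-2}$ for infinitely many $k$. For such $k$, two applications of (3.8) give $\langle\lambda_{k,x'},\Delta_k(x)\rangle\ge k^{-2}$. Estimating all the other terms by (3.3), we obtain

$$\frac{\langle\lambda^{(M)},\Delta_k(x)\rangle}{t_{k+1}-t_k}\ge\frac{2^{k+1}}{k^4|F_k|}-\frac{2c_0M}{r}.$$

The right-hand side tends to $+\infty$, so $(\lambda^{(M)}h)$ is steep at $x$. By Remark 2.5, $\lambda_0=\lambda'+\sum_M2^{-M}\lambda^{(M)}$ has the required property. □

The functional $\lambda_0$ depends only on $h$, so it serves for many composed functions at once. As in [1], we put $g(\infty)=+\infty$.

**Corollary 3.6** *Let $h$ and $\lambda_0$ be as in Theorem 3.5. Let $f:\mathbb R^n\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, convex and lower-semicontinuous, with $g$ $K$-increasing. Assume that $f+g\circ h$ is finite at some point of $\operatorname{ri}\operatorname{dom}(h)$. For $\varepsilon>0$ put $g_\varepsilon=g+\varepsilon\lambda_0$ and $\varphi=f+g_\varepsilon\circ h$. Then $\partial\varphi$ is maximal monotone. If $\varphi$ has bounded sublevel sets, it attains its infimum.*

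Proof. The convex set $\operatorname{dom}(\varphi)\subseteq\operatorname{dom}(h)$ meets $\operatorname{ri}\operatorname{dom}(h)$, hence $\operatorname{ri}\operatorname{dom}(\varphi)\subseteq\operatorname{ri}\operatorname{dom}(h)$ [13, Corollary 6.5.2]. Let $x\in\operatorname{cl}\operatorname{dom}(\varphi)$.

If $x\in\Sigma(h)$, apply Lemma 2.3(b) on a segment from $\operatorname{ri}\operatorname{dom}(\varphi)$ to $x$. There $(\lambda_0h)$ has difference quotients unbounded above and $f+g\circ h$ is finite and convex, so $\varphi$ is steep at $x$.

If $x\notin\Sigma(h)$, then $\varphi$ is lower-semicontinuous at $x$, because $\operatorname{dom}(g^*)\subseteq K^*$ and

$$g\circ h=\sup\{(\lambda h)-g^*(\lambda):\lambda\in\operatorname{dom}(g^*)\}.$$

Lemma 2.3(a) now gives maximality. If the sublevel sets are bounded, $\bar\varphi$ has a minimizer $x$. Then $0\in\partial\bar\varphi(x)$, so $\varphi(x)=\bar\varphi(x)$. □

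In particular, if $(CQ)$ of [1] holds for such a triple $(f,g_\varepsilon,h)$, then the corresponding right-hand side of (1.1) is a maximal monotone operator.

## 4 Necessity of the lower estimate

The counterexamples on $\mathbb R^n$ all come from one construction. Let $m=n-1\ge1$ and write $x=(\xi,\eta)\in\mathbb R^m\times\mathbb R$. Put

$$I=[0,1]^m,\qquad\Omega=\{(\xi,\eta):\xi\in I,\ \eta>|\xi|^2\}.$$

For a closed cube $T\subseteq I$ with centre $c$ and side $\ell$ define

$$\phi_T(\xi,\eta)=\big(m\ell^2-|\xi-c|^2-(\eta-|\xi|^2)\big)^+.$$

The quadratic terms cancel, so $\phi_T$ is the positive part of an affine function.

**Lemma 4.1** *Let $T_j\subseteq I$ be cubes with sides $\ell_j\to0$, and let $v_j\in K$. Suppose that for each $\xi\in I$ the partial sums of $\sum_{j:\,\xi\in T_j}\ell_j^2v_j$ have no upper bound in $(Y,\le_K)$. Define $h=\sum_j\phi_{T_j}v_j$ on $\Omega$ and $h=\infty$ elsewhere. Then $h\in\mathcal H_n(K)$, and the following hold for $\lambda\in K^*$.*

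(a) *If $\sum_j\ell_j^m\langle\lambda,v_j\rangle<\infty$, then $\partial(\lambda h)$ is not maximal monotone.*

(b) *If $\sum_j\ell_j^{m+2}\langle\lambda,v_j\rangle<\infty$, then $(\lambda h)$ is not lower-semicontinuous.*

Proof. At each point of $\Omega$ only finitely many terms are non-zero, so $h$ is well defined and $K$-convex.

Let $(x,y)$ belong to the closure of the $K$-epigraph. Then $x\in\operatorname{cl}(\Omega)$ and $\sum_{j\le N}\phi_{T_j}(x)v_j\le_Ky$ for all $N$. Suppose that $x=(\xi,|\xi|^2)$. Then $\phi_{T_j}(x)\ge\ell_j^2/2$ whenever $\xi\in T_j$, so $2y$ is an upper bound of the kind excluded by hypothesis. Hence $x\in\Omega$ and $h(x)\le_Ky$. Thus $h$ is $K$-epi-closed.

Let $B_j\subseteq\mathbb R^m$ be the ball of radius $\sqrt m\,\ell_j$ concentric with $T_j$. On $\Omega$ we have $\phi_{T_j}(\xi,\eta)\le m\ell_j^2\mathbf 1_{B_j}(\xi)$, and $\phi_{T_j}$ is $1$-Lipschitz in $\eta$.

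(a) The function $\sum_j\langle\lambda,v_j\rangle\mathbf 1_{B_j}$ is integrable, hence finite at some $\xi\in\operatorname{int}(I)$. Then $\eta\mapsto(\lambda h)(\xi,\eta)$ is Lipschitz on $(|\xi|^2,\infty)$. So $(\lambda h)$ is not steep at the point $(\xi,|\xi|^2)$, where it equals $+\infty$. Now use Lemma 2.3(a).

(b) In the same way, for some $\xi$ the function $\eta\mapsto(\lambda h)(\xi,\eta)$ is bounded on $(|\xi|^2,\infty)$, while it equals $+\infty$ at $|\xi|^2$. □

**Theorem 4.2** *Let $n\ge4$. If $K$ has property $(M_n)$, then it satisfies a lower $q_n$-estimate.*

Proof. Put $q=q_n$, so that $m/q=m-2$, and suppose that the estimate fails. For each $i\ge1$ there is then a finite family $k_{ij}\in K$ with

$$\rho(k_{ij})>0,\qquad\sum_j\rho(k_{ij})^q=1,\qquad\rho\Big(\sum_jk_{ij}\Big)\le4^{-i}.$$

Let $\ell_{ij}$ be the least integer power of $2$ with $\ell_{ij}^m\ge\rho(k_{ij})^q$. Then

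$$\ell_{ij}\le1,\qquad\sum_j\ell_{ij}^m\ge1,\qquad(\ell_{ij}/2)^{m-2}<\rho(k_{ij})\le4^{-i}.$$

For fixed $i$, place dyadic cubes $T_{ij}\subseteq I$ with sides $\ell_{ij}$ in order of decreasing size. The part of $I$ not yet covered is, up to boundaries, a union of dyadic cubes of the current size. As long as it is non-empty, put the next cube there, and place any remaining cubes arbitrarily. Since the total volume is at least $1$, the cubes cover $I$.

Apply Lemma 4.1 to all the cubes $T_{ij}$, whose sides tend to $0$, and the vectors $v_{ij}=2^i\ell_{ij}^{-m}k_{ij}$. Every $\xi\in I$ lies in some $T_{ij}$ for each $i$, and

$$\rho(\ell_{ij}^2v_{ij})=2^i\ell_{ij}^{2-m}\rho(k_{ij})\ge2^{i+2-m}.$$

So the partial sums in the lemma have no upper bound. On the other hand, every $\lambda\in K^*$ satisfies

$$\sum_{i,j}\ell_{ij}^m\langle\lambda,v_{ij}\rangle\le\|\lambda\|\sum_i2^i\rho\Big(\sum_jk_{ij}\Big)\le\|\lambda\|.$$

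By Lemma 4.1(a), no $\partial(\lambda h)$ is maximal monotone. □

**Remark 4.3** Theorems 3.5 and 4.2 give, for every cone and every $n\ge4$,

$$(M_n)\ \Longrightarrow\ \text{lower }q_n\text{-estimate}\ \Longrightarrow\ (M_{n-1}).$$

Let $q(K)\in[1,\infty]$ be the infimum of the exponents for which $K$ satisfies a lower estimate. Then $(M_n)$ holds if $q(K)<q_n$ and fails if $q(K)>q_n$.

## 5 Special cases

### 5.1 The case $Y=L^q$

**Theorem 5.1** *Let $K$ be the positive cone of an infinite dimensional space $L^q$, $1\le q<\infty$. Then $K$ has property $(M_n)$ if and only if*

$$q(n-3)\le n-1.$$

*In particular, $(M_n)$ holds in $L^1$ for all $n$, in $L^2$ exactly for $n\le5$, and in $L^q$ with $q>3$ exactly for $n\le3$.*

Proof. By Minkowski's inequality, $L^q$ is $s$-concave for every finite $s\ge q$. In particular, its cone is fully regular. So Theorem 3.5 applies when $n\le3$, and when $n\ge4$ and $q\le q_n$.

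If $n\ge4$ and $q>q_n$, take $N$ disjoint positive unit vectors. Their sum has norm $N^{1/q}=o(N^{1/q_n})$. Thus the lower $q_n$-estimate fails, and Theorem 4.2 applies. □

**Example 5.2** Let $1<q<\infty$ and index the unit vectors $e_T$ of $\ell^q$ by the dyadic cubes $T\subseteq I$, with sides $\ell_T$. Lemma 4.1 applies to

$$h=\sum_T\ell_T^{-2}\phi_T\,e_T,$$

since no element of $\ell^q$ dominates infinitely many unit vectors. By Hölder's inequality,

$$\sum_T\ell_T^\gamma\langle\lambda,e_T\rangle\le\|\lambda\|\Big(\sum_{k\ge0}2^{k(m-\gamma q)}\Big)^{1/q}<\infty\quad\text{whenever }\gamma q>m.$$

Taking $\gamma=m$ shows that for every $n\ge2$ no scalarization of $h$ is lower-semicontinuous. So Theorem 3.5 cannot be obtained from lower-semicontinuity.

Taking $\gamma=m-2$ shows that no $\partial(\lambda h)$ is maximal monotone when $q(n-3)>n-1$. For $n=6$ and $q=2$ this is an explicit function for which every weight leaves some proximal problem without a solution.

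**Remark 5.3** The finite dimension of the domain is needed even for $q=1$. Let $X=\ell^q$, $Y=\ell^q\times\ell^q$ with its positive cone, and $Ax=(jx_j)_{j\ge1}$. Put $h(x)=(Ax,-Ax)$ if $Ax\in\ell^q$ and $h(x)=\infty$ otherwise. This function is $K$-epi-closed, since coordinatewise inequalities pass to limits and two-sided bounds force $Ax\in\ell^q$. Each $(\lambda h)$ is linear on its domain, a dense proper subspace. Its subdifferential is therefore empty or a constant singleton on that subspace, and is never maximal.

### 5.2 The borderline cases

Full regularity cannot be dropped from $(A_2)$, so $n=2$ is the largest dimension in which every cone has the property.

**Example 5.4** Let $n=3$ and regard the function of Example 5.2 as taking values in $c_0$. Lemma 4.1 still applies. Since $m=2$, the series in its part (a) is $\sum_T\langle\lambda,e_T\rangle$, which converges for all $\lambda\in\ell^1_+$. Hence the positive cone of $c_0$ fails $(M_3)$.

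Likewise, $q_n$-concavity in $(A_4)$ cannot be replaced by the necessary condition of Theorem 4.2.

**Example 5.5** Let $n\ge4$, $q=q_n$, and let $Y$ be the Lorentz space $L^{q,1}(0,\infty)$ with norm

$$\|y\|=\int_0^\infty\operatorname{meas}\{|y|>t\}^{1/q}\,dt.$$

Minkowski's inequality gives a lower $q$-estimate for disjoint elements, hence for the positive cone.

To the dyadic cubes $T\subseteq I$ of side $2^{-k}$, $k\ge1$, assign pairwise disjoint sets $E_T$ of measure $2^{-km}k^{-q}$, and put $v_T=2^{km}\mathbf 1_{E_T}$. The union $E$ of all these sets has finite measure. Therefore

$$\sum_T\ell_T^m\langle\lambda,v_T\rangle\le\langle\lambda,\mathbf 1_E\rangle<\infty\quad\text{for all }\lambda\in K^*.$$

Given $\xi\in I$, choose dyadic cubes $T_k\ni\xi$ of side $2^{-k}$. Since $m/q=m-2\ge1$,

$$\Big\|\sum_{k\le N}2^{k(m-2)}\mathbf 1_{E_{T_k}}\Big\|\ge\sum_{k\le N}\big(2^{k(m-2)}-2^{(k-1)(m-2)}\big)\frac{2^{-k(m-2)}}{k}\ge\frac12\sum_{k\le N}\frac1k.$$

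Thus Lemma 4.1(a) applies. The positive cone of $L^{q_n,1}$ fails $(M_n)$, whereas that of $L^{q_n}$ has it, although $q(K)=q_n$ for both.

**Remark 5.6** Let $K$ be the cone of positive operators among the self-adjoint Hilbert-Schmidt operators on $\ell^2$. It satisfies a lower $2$-estimate, since $\operatorname{tr}(ab)\ge0$ on $K$, and orthogonal rank one projections exclude any smaller exponent. So $(M_n)$ holds for $n\le4$ and fails for $n\ge6$. Our argument at the critical exponent uses the lattice structure and leaves $n=5$ undecided for this cone.
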